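# The Price of Burn-In: Minimax Rates for Discounted Mean Estimation in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating a policy in discounted reinforcement learning amounts to estimating a mean under the discounted stationary distribution of a Markov chain that can be run and reset. Metelli, Mutti and Restelli (2023) gave a lower bound for this problem in terms of the discount factor $\gamma$ and the spectral gap, and reported that geometric resets nearly attain it. We show that their bound is not tight, and we determine the minimax error up to universal constants for all budgets above a stated threshold. The rate has a second term, governed by the burn-in time. This term can raise the error by a factor of order $(1-\gamma)^{-1/2}$, even for reversible chains with spectral gap at least $1/2$. In particular, the reported matching upper bound is false. We then give an algorithm that attains the minimax rate without knowing the spectral gap, the burn-in time or the variance. Its resets depend on the data, and this is necessary: a reset schedule fixed in advance must lose a factor of order $\sqrt{\log(1/(1-\gamma))}$, and geometric resets lose at least order $(1-\gamma)^{-1/4}$.

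## 1 INTRODUCTION

In discounted Reinforcement Learning (RL), fixing a policy turns the environment into a Markov Chain (MC) $(X_t)$. Up to normalization, both the expected return and the coordinates of the policy gradient have the form

$$\pi_\gamma f=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[f(X_t)].\tag{1}$$

A simulator typically offers two operations: advance the chain, or restart it from its initial distribution. We ask how accurately (1) can be estimated with $N$ such operations.

Metelli et al. (2023) formalized this question. For chains with absolute spectral gap $1-\beta$, their main result (Theorem 4.1 there) bounds the error at confidence $1-\delta$ from below by

$$\sqrt{\frac{\sigma_\gamma^2f\,\log(1/(2\delta))}{N(1-\beta\gamma)}},\tag{2}$$

where $\sigma^2_\gamma f$ is the variance of $f$ under $\pi_\gamma$. They also state a nearly matching upper bound for the *all-samples* estimator, which resets with probability $1-\gamma$ at each step and averages everything it sees. Thoppe et al. (2024) observed that the hard instance behind (2) has variance of the order of the accuracy $\epsilon$, so that it certifies only order $1/\epsilon$ samples. They proved a lower bound of order $1/\epsilon^2$ using Gaussian costs, with no dependence on discounting or mixing.

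On the algorithmic side, the choice of trajectory lengths was studied by Fox and Glynn (1989), Cui et al. (2020) and Poiani et al. (2023a,b). The last of these works learns the lengths from empirical covariances, for a fixed estimator. Sharp bounds involving span, mixing or transient-time parameters are known under a generative model (Wang et al., 2023; Zurek and Chen, 2024). In that model every state can be queried at unit cost.

With resets, a state must be reached before it can be sampled, and this changes the rate. Let $H=1/(1-\gamma)$, and suppose that the chain needs $L\le H$ steps to approach stationarity. A random event halfway through these steps can shift the normalized return by order $L/H$. Observing the event once costs order $L$ samples. This suggests a squared error of order $L^3/(H^2N)$, however large the spectral gap is. We prove that this term, adjusted for the variance, is exactly what (2) lacks.

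**Original Contributions** We provide:

- A lower bound of order $\sqrt{V\log(1/\delta)/N}$ for $[0,1]$-valued functions of variance at most $\sigma^2$, where
$$V=\frac{\sigma^2}{1-\beta\gamma}+\min\Big\{\sigma^2,\frac LH\Big\}\frac{L^2}{H}.$$
It holds for reversible chains and known $f$, and it refutes the all-samples upper bound (Section 4).
- An algorithm that matches this bound up to a universal constant without knowing $\beta$, $L$ or $\sigma$ (Section 5.1).
- A proof that the best untuned reset schedule fixed in advance loses a factor of exact order $\sqrt{\log H}$, and that geometric resets lose at least order $H^{1/4}$ with any estimator (Section 5.2).

## 2 PRELIMINARIES

**Notation** The letters $c,C$ denote positive universal constants that may change from line to line. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants. For a probability measure $\mu$, we write $\mu f=\int f\,d\mu$ and $\|f\|_\mu^2=\mu f^2$. The chi-square divergence is $\chi_2(\nu\|\mu)=\|d\nu/d\mu-1\|_\mu^2$, and is infinite if the density does not exist.

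**Markov Chains** Let $P$ be a Markov kernel on a measurable space $\mathcal X$, with invariant distribution $\pi$, and let $\Pi=\mathbf 1\pi$. The absolute spectral gap is $1-\|P-\Pi\|_\pi$, where $\|\cdot\|_\pi$ also denotes the operator norm on $L_2(\pi)$. For an initial distribution $\nu$, set $\mu_t=\nu P^t$. If $\|P-\Pi\|_\pi\le\beta$ and $\chi_2(\nu\|\pi)<\infty$, then Cauchy–Schwarz gives, for bounded $\phi$,

$$|\mu_t\phi-\pi\phi|=\big|\langle d\nu/d\pi-1,\,(P^t-\Pi)\phi\rangle_\pi\big|\le\sqrt{\chi_2(\nu\|\pi)}\;\beta^t\,\|\phi\|_\pi.\tag{3}$$

**Discounted Sampling** Fix $\gamma\in[0,1)$. The discounted stationary distribution is $\pi_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_t$, and $\sigma_\gamma^2f=\pi_\gamma(f-\pi_\gamma f)^2$.

## 3 $\gamma$-DISCOUNTED MEAN ESTIMATION

We recall the sampling model of Metelli et al. (2023) in Section 3.1, and define the classes over which the error is measured in Section 3.2.

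### 3.1 Reset-based Estimation Algorithms

An algorithm observes $N$ states, the first drawn from $\nu$. After each state $x$, a *reset policy* chooses whether the next one is drawn from $P(\cdot|x)$ or from $\nu$. A *trajectory* is a stretch of states between resets. At the end, an *estimator* returns a number $\widehat\eta$.

Both components may be randomized and may use the past observations, $\mathcal X$, $f$, $\gamma$, $N$ and the confidence parameter $\delta$. They do not know $P$ or $\nu$.

**Definition 3.1 (Oblivious Reset Policy).** A reset policy is *oblivious* if all its decisions are drawn before sampling, from a law that does not depend on $(\mathcal X,P,\nu,f)$.

The fixed-horizon and geometric policies analyzed by Metelli et al. (2023) are both oblivious.

### 3.2 Instance Classes and PAC Requirement

For $\beta\in[0,1)$, $\chi\in(0,\infty]$ and $\sigma\in(0,1]$, let $\mathcal C(\beta,\chi,\sigma)$ be the class of instances $(\mathcal X,P,\nu,f)$ with

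$$f:\mathcal X\to[0,1],\qquad\|P-\Pi\|_\pi\le\beta,\qquad\chi_2(\nu\|\pi)\le\chi,\qquad\sigma_\gamma^2f\le\sigma^2.$$

Taking $\chi=\infty$ or $\sigma=1$ removes the corresponding constraint.

**Definition 3.2 (Minimax Error).** An algorithm is *$(\epsilon,\delta,N)$-PAC* on a class if $\mathbb P(|\widehat\eta-\pi_\gamma f|>\epsilon)\le\delta$ for every instance in it. The *minimax error* $\epsilon^*(N,\delta)$ is the infimum of the $\epsilon$ for which such an algorithm exists on $\mathcal C(\beta,\chi,\sigma)$.

Throughout, $\delta\in(0,1/100]$ and $\ell=\log(1/\delta)$. The problem has three time scales: the effective horizon, the discounted relaxation time and the burn-in time. They are, respectively,

$$H=\frac1{1-\gamma},\qquad\tau=\frac1{1-\beta\gamma},\qquad L=\min\left\{H,\left\lceil\frac{\log(1+\chi/\sigma^2)}{\log(1/\beta)}\right\rceil\right\},$$

with $L=1$ if $\beta=0$. Note that $\tau\le\min\{H,1/(1-\beta)\}\le2\tau$. Finally, we set

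$$V=\sigma^2\tau+\min\Big\{\sigma^2,\frac LH\Big\}\frac{L^2}H,\qquad N_0=\ell\left(\frac L{\sigma^2}+\frac{\tau}{\min\{1,\chi\}}\right).\tag{4}$$

## 4 MINIMAX LOWER BOUND WITH BURN-IN

We state the lower bound and outline the hard instance. The full proof is in Appendix A.1.

**Theorem 4.1 (Minimax Lower Bound).** *Let $N\ge N_0$. If an algorithm is $(\epsilon,\delta,N)$-PAC on the finite reversible instances of $\mathcal C(\beta,\chi,\sigma)$, then*

$$\epsilon\ge c\sqrt{\frac{V\log(1/\delta)}N}.$$

*Proof Sketch.* A two-state chain gives the term $\sigma^2\tau$. For the second term, we use a random walk that drifts to the right along a corridor whose middle third is split in two:

$$0\to\cdots\to m-1\quad\begin{matrix}\nearrow&(m,1)\to\cdots\to(2m-1,1)&\searrow\\[2pt]\searrow&(m,0)\to\cdots\to(2m-1,0)&\nearrow\end{matrix}\quad2m\to\cdots\to3m.$$

Backward moves and self-loops are not drawn. It is classical that a biased walk keeps its spectral gap as the path grows (Levin and Peres, 2017). The length is therefore limited only by $\chi$ and $H$, and we choose it so that each third takes order $L$ steps to cross.

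The function $f$ is supported on the upper branch, which is taken with an unknown probability $q$. Only an entry into the middle third carries information about $q$, and every reset policy pays order $L$ samples per entry. For small $\sigma$, we make the start at $0$ rare, and we relabel the states at random so that this start cannot be recognized early. ∎

The first term of $V$ gives the order of (2), now at any prescribed variance level. To our knowledge, the second term is new. For $\sigma=1$, we have $V=\tau+L^3/H^2$ and no relabeling is needed. The corridor then has $4m+1$ states, and $q$ is its only unknown.

If $\nu$ is unrestricted, then $V\asymp\sigma^2H$ for *every* $\beta>0$. Thus a spectral gap alone does not improve the worst-case rate.

**Corollary 4.2 (All-Samples Estimator – Counterexample).** *The bound*

$$|\widehat\eta-\pi_\gamma f|\le\sqrt{\frac{8\log(2/\delta)+4\log(1+\chi_2(\nu\|\pi_\gamma))}{N(1-\beta\gamma)}}\quad\text{with probability at least }1-\delta,$$

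*stated by Metelli et al. (2023) for the all-samples estimator and $f:\mathcal X\to[0,1]$, does not hold in general. No other algorithm satisfies it either.*

*Proof.* Since $\pi_\gamma\ge\nu/H$, we have $1+\chi_2(\nu\|\pi_\gamma)\le H$. On $\mathcal C(1/2,\infty,1)$, the stated bound is therefore at most $C\sqrt{(\ell+\log H)/N}$. For $N\ge N_0$, Theorem 4.1 requires at least $c\sqrt{H\ell/N}$. These are incompatible for large $H$. ∎

The published argument computes the eigenvalues of the kernel $(1-\gamma)\mathbf 1\nu+\gamma P$. It then applies a Hoeffding inequality that requires an operator-norm bound on $L_2(\pi_\gamma)$. This kernel need not be reversible even when $P$ is, so its eigenvalues do not control that norm.

## 5 ANALYSIS OF $\gamma$-DISCOUNTED MEAN ESTIMATORS

We introduce the *Dyadic-Block* (DB) algorithms in Section 5.1, and study the limits of oblivious resets in Section 5.2. Table 1 collects the results, which are proved in Appendix A.2.

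| Algorithm | Tuning | Sampling rounds | Worst ratio to the minimax error |
|---|---|---|---|
| Geometric resets, any estimator | none | 1 | $\gtrsim H^{1/4}$ |
| Any oblivious policy, any estimator | none | 1 | $\gtrsim\sqrt{\log H}$ |
| DB-flat | none | 1 | $\asymp\sqrt{\log H}$ |
| DB-tuned | needs $L$ | 1 | $\asymp1$ |
| DB-learned | none | 2 | $\asymp1$ |

*Table 1: Worst case over $(\beta,\chi,\sigma)$, for large $H$ and $N$.*

### 5.1 Dyadic-Block Estimation Algorithms

The algorithms combine three standard devices:

- dyadic levels, as in multilevel Monte Carlo (Giles, 2008), which Dorfman and Levy (2022) used to adapt to an unknown mixing time;
- allocation according to standard deviations (Neyman, 1934), learned from data as in Carpentier and Munos (2011) and Poiani et al. (2023b);
- a median of independent runs (Jerrum et al., 1986).

The additional ingredient is a choice of pilot sizes that avoids any logarithmic loss.

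We make $R=\lceil8\ell\rceil$ independent runs, each with budget $n=\lfloor N/R\rfloor$, and return a median of their outputs. Let $T=2^K$ satisfy $n/32<T\le n/16$. Set $I_0=\{0\}$ and $I_k=\{2^{k-1},\dots,2^k-1\}$ for $1\le k\le K$. For a trajectory $(X_t)$ started from $\nu$, define

$$B_k=(1-\gamma)\sum_{t\in I_k}\gamma^tf(X_t),\qquad B_\infty=\frac{\gamma^T}T\sum_{t=T}^{2T-1}f(X_t).$$

Every copy of these variables uses a fresh trajectory. A copy of $B_k$ costs $2^k$ samples, and a copy of $B_\infty$ costs $2T$. With $h=\min\{H,n\}$, set

$$\omega_k=\min\Big\{\sqrt{2^k/h},\sqrt{h/2^k}\Big\},\qquad r_k=\Big\lceil\frac{n\omega_k}{128\cdot2^k}\Big\rceil,\qquad n_k=r_k+\Big\lfloor\frac{n\alpha_k}{4\cdot2^k}\Big\rfloor.\tag{5}$$

A run outputs $B_\infty+\sum_{k=0}^K\overline B_k$, where $\overline B_k$ is the average of $n_k$ copies of $B_k$. The three variants differ in the probability vector $(\alpha_k)_{k\le K}$:

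- **DB-flat:** $\alpha$ is uniform on $\{k:2^k\le H\}$.
- **DB-tuned:** $\alpha_k\propto2^k$ on $\{k:2^k<2L\}$, and $\alpha_k=0$ elsewhere.
- **DB-learned:** a pilot round first draws $r_k$ pairs $(B_k,B_k')$ of independent copies, which are not reused. Let $\widehat s_k^{\,2}$ be the average of $(B_k-B_k')^2/2$ over these pairs. Then $\alpha_k\propto2^{k/2}\widehat s_k$, with $\alpha$ arbitrary if all $\widehat s_k$ vanish.

#### 5.1.1 Computational Properties

Since $\sum_k\omega_k\le2/(1-2^{-1/2})<7$, we have $\sum_kr_k2^k\le7n/128+2T$. A run therefore uses at most $3(7n/128+2T)+n/4+2T<n$ samples. Leftover samples are ignored.

The first two variants are oblivious, so all their trajectories can be collected in parallel. The third needs two parallel rounds. The longest trajectory used has at most $n/8$ states.

#### 5.1.2 Statistical Properties

**Theorem 5.1 (DB Estimators – Concentration).** *For every instance in $\mathcal C(\beta,\chi,\sigma)$, each of the following holds with probability at least $1-\delta$.*

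1. *If $N\ge C\ell L/\sigma^2$, DB-learned has error at most $C\sqrt{V\ell/N}$.*
2. *If $N\ge C\ell L$, DB-tuned has error at most $C\sqrt{V\ell/N}$.*
3. *If $N\ge C\ell L$, DB-flat has error at most $C\sqrt{V\ell\log(eH)/N}$.*

Combining this with Theorem 4.1 gives our main result.

**Corollary 5.2 (Minimax Rate).** *For all $\gamma,\beta\in[0,1)$, $\chi\in(0,\infty]$, $\sigma\in(0,1]$, $\delta\le1/100$ and $N\ge CN_0$,*

$$\epsilon^*(N,\delta)\asymp\sqrt{\left(\frac{\sigma^2}{1-\beta\gamma}+\min\Big\{\sigma^2,\frac LH\Big\}\frac{L^2}H\right)\frac{\log(1/\delta)}N}.$$

*DB-learned attains this rate on all these classes simultaneously.*

Among the three variants, only DB-learned uses $f$ to decide when to reset. By part 2 of Theorem 5.1, the minimax rate is the same if reset policies may not use $f$.

### 5.2 Oblivious Estimation Algorithms

DB-tuned shows that oblivious resets suffice when $L$ is known. No single oblivious policy suffices for all $L$.

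**Theorem 5.3 (Oblivious Resets – Lower Bounds).** *Let $H\ge C$ and $N\ge\ell H\log H$.*

1. *For every oblivious reset policy, there is a finite $\chi$ such that every $(\epsilon,\delta,N)$-PAC algorithm on $\mathcal C(1/2,\chi,1)$ using this policy has $\epsilon\ge c\sqrt{\log H}\,\sqrt{V\ell/N}$.*
2. *There is a finite $\chi$ such that every $(\epsilon,\delta,N)$-PAC algorithm on $\mathcal C(1/2,\chi,H^{-1/4})$ that resets independently with probability $1-\gamma$ at each step has $\epsilon\ge cH^{1/4}\sqrt{V\ell/N}$.*

Part 1 shows that the logarithmic factor of DB-flat is optimal among untuned oblivious policies. One round of feedback, as in DB-learned, removes it.

## 6 ILLUSTRATIVE REGIMES

We illustrate the rate analytically. Take $\beta=1/2$, $\sigma=1$ and $\chi=2^d-1$ for an integer $d\ge1$. This is the divergence of a deterministic start from a uniform distribution on $d$ binary features. Then $L=\min\{d,H\}$, and Corollary 5.2 gives:

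| Range of $d$ | Order of $\epsilon^*\sqrt{N/\ell}$ |
|---|---|
| $d\le H^{2/3}$ | $1$ |
| $H^{2/3}\le d\le H$ | $d^{3/2}/H$ |
| $d\ge H$ | $\sqrt H$ |

On this scale, (2) is at most a constant in all three rows.

When the target is the undiscounted mean $\pi f$, burn-in is an additive cost in the budget (see Rudolf, 2012). Under discounting, the initial steps belong to the target. They must be sampled repeatedly, so burn-in enters the leading term.

## 7 CONCLUSIONS

We have determined the minimax error of discounted mean estimation with resets, jointly in the discount factor, spectral gap, initial divergence, variance, confidence and budget. Two rounds of sampling attain it without tuning, and one round cannot.

Our constants are not optimized, and we do not characterize budgets below order $N_0$. For small $\sigma$, the hard instance uses a state space that grows with $N$. The rate under an additional bound on $|\mathcal X|$ is left open.

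## A PROOFS

### A.1 Proofs of Section 4

We use two general tools from Appendix A.3: a two-point bound (Lemma A.5) and a masking reduction (Lemma A.6). We also use that, for $0\le\theta\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\theta)\,\|\,\mathrm{Ber}(\tfrac12-\theta)\big)=2\theta\log\frac{1+2\theta}{1-2\theta}\le16\theta^2.\tag{6}$$

**The Corridor** Let $\beta\in(0,1)$ and $H\ge2$. Set

$$a=\frac{1-\beta}{1-\beta/2},\qquad\kappa=\frac{\beta^2}{16}.$$

Then $1-\beta\le a\le2(1-\beta)$ and $a(1+\kappa)\le1$. Fix an integer $m\ge1$ such that $\Lambda:=m/a\le H$, and set

$$D=3m,\qquad u=\min\{\sigma^2,\Lambda/H\},\qquad p=uH/\Lambda\in[\sigma^2,1].$$

The *level* of the chain lies in $\{0,\dots,D\}$ and moves as follows:

- from $i<D$, it goes up by one with probability $a$;
- from $0<i<D$, it goes down by one with probability $\kappa a$;
- from $D$, it goes down by one with probability $p\kappa a$;
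- otherwise, it stays where it is.

The *zone* $Z$ consists of the states with levels $m,\dots,2m-1$. These states also carry a color in $\{0,1\}$. An *entry* is a transition from outside $Z$ into $Z$. At each entry, a fresh color is drawn from $\mathrm{Ber}(q)$ and kept until the chain leaves $Z$.

This defines a kernel $P_q$ on $4m+1$ states for every $q\in(0,1)$. The initial distribution $\nu$ puts mass $p$ on level $0$ and mass $1-p$ on level $D$. The law of the level process does not depend on $q$, and it satisfies two elementary bounds.

**(F1)** From level $i$, the probability of reaching level $i-d$ before $D$ is at most $\kappa^d$. Indeed, $\kappa^{\text{level}}$ is a martingale until the level hits $0$ or $D$.

**(F2)** The probability of making at least $m$ moves in a given direction within $t$ steps is at most $ta/m=t/\Lambda$, by Markov's inequality.

**Lemma A.1 (Corridor – Parameters).** *There is a function $f$ with values in $[0,1]$, vanishing outside $Z$ and independent of $q$, with the following property. For every $q$, the kernel $P_q$ is reversible and*

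$$\|P_q-\Pi\|_\pi\le\beta,\qquad\chi_2(\nu\|\pi)\le2p\kappa^{-3m},\qquad\sigma_\gamma^2f\le\sigma^2,\qquad\pi_\gamma f=\frac{qu}{256}.$$

*Proof.* **Invariant measure.** Give level $i<D$ the mass $p\kappa^{D-i}\pi(D)$. Within $Z$, split this mass between colors $1$ and $0$ in proportions $q$ and $1-q$. Detailed balance holds on every edge. Normalization gives $1/\pi(D)\le1+p\kappa/(1-\kappa)\le1+p$. Hence

$$1+\chi_2(\nu\|\pi)=\frac{p\kappa^{-D}+(1-p)^2}{\pi(D)}\le2p\kappa^{-D}+1.$$

**Spectrum.** The kernel is similar to the symmetric matrix with entries $\sqrt{P_q(y|x)P_q(x|y)}$. Write this matrix as $\Delta+U+U^\top$, where $\Delta$ is diagonal and $U$ contains the entries from each level to the next.

The block of $U$ between two consecutive levels is $a\sqrt\kappa$ times one of the following: $1$, $\sqrt p$, the $2\times2$ identity, or the unit vector $(\sqrt q,\sqrt{1-q})$ as a row or column. Different blocks occupy disjoint rows and disjoint columns. Therefore $\|U\|\le a\sqrt\kappa=a\beta/4$.

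Since $\Delta\ge0$, every eigenvalue is at least $-a\beta/2\ge-\beta$. All diagonal entries except the one at $D$ are at most $1-a$. On unit vectors vanishing at $D$, the quadratic form is thus at most $1-a+a\beta/2=\beta$. By the Courant–Fischer theorem, the second largest eigenvalue is at most $\beta$. Reversibility now gives $\|P_q-\Pi\|_\pi\le\beta$.

**Mean and variance.** Let $w=\pi_\gamma(Z)$, which does not depend on $q$. Start at level $0$, and let $G$ be the hitting time of level $m$. The drift is at least $a(1-\kappa)$ before time $G$, so $\mathbb EG\le2\Lambda$. Since $\gamma^H\ge1/4$ and $\Lambda\le H$, Jensen's inequality gives $\mathbb E\gamma^G\ge1/16$.

Let $t\in[0,\Lambda/2]$ be an integer. By (F1), (F2) and the strong Markov property, the chain is in $Z$ at time $G+t$ with conditional probability at least $1-\kappa-1/2\ge1/4$. There are at least $\Lambda/2$ such $t$, and each has $\gamma^t\ge1/2$. Hence

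$$w\ge\frac pH\cdot\frac1{16}\cdot\frac\Lambda2\cdot\frac14\cdot\frac12=\frac u{256}.$$

Let $f$ equal $u/(256w)\le1$ on the states of color $1$, and $0$ elsewhere. Given the level process, each color has law $\mathrm{Ber}(q)$. Thus $\pi_\gamma f=qu/256$, and $\sigma_\gamma^2f\le\pi_\gamma f\le\sigma^2$. ∎

Call an algorithm *blind* if it sees one common blank symbol in place of every state outside $Z$. For an oblivious policy, let $M(m)$ be the expected number of trajectories with more than $m$ states.

**Lemma A.2 (Corridor – Entries).** *For every $q$, the expected number $\mathcal E$ of entries among the $N$ samples satisfies:*

1. *$\mathcal E\le5Np/\Lambda$ if the algorithm is blind or if $p=1$;*
2. *$\mathcal E\le2p\,(M(m)+N\kappa^m)$ if the reset policy is oblivious.*

*Proof.* Every entry is of one of three types:

- (i) the first entry of a trajectory started at level $0$;
- (ii) the first entry since the trajectory last visited $D$;
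- (iii) an entry that follows another entry of the same trajectory, with no visit to $D$ in between.

Let $F$ be the expected number of entries of type (i). In bounding the other two types, note that a reset can only prevent the event in question.

At each step, a transition from $D$ to $D-1$ has probability at most $p\kappa a$. By (F1), it leads to level $2m-1$ before $D$ with probability at most $\kappa^m$. Type (ii) thus contributes at most $Npa\kappa^{m+1}$.

After an entry, another entry before $D$ requires one of two events. Either the chain reaches level $m-1$, or it reaches level $2m$ and then returns to $2m-1$. By (F1), each has probability at most $\kappa\le1/16$. Type (iii) thus contributes at most $\mathcal E/8$. Therefore

$$\mathcal E\le\tfrac87\big(F+Npa\kappa^{m+1}\big).\tag{7}$$

For an oblivious policy, an entry of type (i) needs a trajectory with more than $m$ states and, independently, a start at level $0$. So $F\le pM(m)$, which proves part 2.

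For part 1, note that $a\kappa^{m+1}\le1/(16\Lambda)$. By (7), it suffices to show $F\le4Np/\Lambda$.

Suppose that $p=1$. Every entry of type (i) requires $m$ upward moves in its own trajectory. The expected total number of upward moves is at most $Na$, so $F\le N/\Lambda$.

Now suppose that the algorithm is blind. Condition on its random seed and on everything before the start of a given trajectory. This determines the number $\bar T$ of states that the trajectory would have if it showed only blanks, taking the end of the budget into account. Let $G$ be the hitting time of $Z$ by the untruncated trajectory, which is independent of the conditioning.

By (F2), an entry of type (i) occurs with probability at most $p\min\{1,\bar T/\Lambda\}$. The trajectory uses at least $\min\{\bar T,G\}$ samples. From either starting level, (F2) gives $\mathbb P(G\le\Lambda/2)\le1/2$. The expected number of samples used is therefore at least

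$$\tfrac12\min\{\bar T,\Lambda/2\}\ge\tfrac\Lambda4\min\{1,\bar T/\Lambda\}.$$

So the conditional probability of an entry of type (i) is at most $4p/\Lambda$ times the conditional expected length of the trajectory. The lengths sum to $N$, which gives $F\le4Np/\Lambda$. ∎

**Lemma A.3 (Corridor – Error).** *Let $\bar{\mathcal E}\ge\ell$. Suppose that, for every $q$, an algorithm is $(\epsilon,2\delta,N)$-PAC on the corridor and has $\mathcal E\le\bar{\mathcal E}$. Then $\epsilon^2\gtrsim u^2\ell/\bar{\mathcal E}$.*

*Proof.* Take $q=\frac12\pm\theta$ with $\theta^2=\ell/(32\bar{\mathcal E})\le1/32$. The two instances differ only in the law of the color drawn at an entry. By the chain rule and (6), the KL divergence between the two laws of the seed and the full history is at most $16\theta^2\bar{\mathcal E}=\ell/2$. The two means differ by $2\theta u/256$. Lemma A.5 gives $\epsilon\ge\theta u/256$. ∎

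**Proof of Theorem 4.1.**

**First step: The relaxation term.** Let $\mathcal X=\{0,1\}$, $f(x)=\sigma x$, $\lambda=\beta\gamma$ and $\theta^2=\tau\ell/(32N)$. Since $N\ge N_0$, we have $\theta^2\le\min\{1,\chi\}/32$. Define

$$\pi^\pm=\mathrm{Ber}(\tfrac12\pm\theta),\qquad P^\pm=\lambda I+(1-\lambda)\mathbf 1\pi^\pm,\qquad\nu^\pm=\lambda\,\mathrm{Ber}(\tfrac12)+(1-\lambda)\pi^\pm.$$

Both chains are reversible, with $\|P^\pm-\Pi^\pm\|_{\pi^\pm}=\lambda\le\beta$. Also, $\chi_2(\nu^\pm\|\pi^\pm)\le\theta^2/(\frac14-\theta^2)\le\chi$. Both instances therefore belong to the class.

Whether or not the algorithm resets, each sample is drawn from a mixture. This mixture puts weight $\lambda$ on a law common to the two instances, and weight $1-\lambda=1/\tau$ on $\pi^\pm$. By convexity, the chain rule and (6), the total KL divergence is at most $16N\theta^2/\tau=\ell/2$.

At time $t$, state $1$ has probability $\frac12\pm\theta(1-\lambda^{t+1})$. The two discounted means are thus

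$$\sigma\Big(\frac12\pm\theta\,\frac{1-\lambda}{1-\gamma\lambda}\Big),\qquad\text{where}\quad\frac{1-\lambda}{1-\gamma\lambda}\ge\frac{1-\lambda}{1-\lambda^2}\ge\frac12.$$

Lemma A.5 gives $\epsilon\ge\sigma\theta/2$, that is, $\epsilon^2\gtrsim\sigma^2\tau\ell/N$.

**Second step: Choosing the corridor.** Let $C_0=2\cdot160^2$. If $L^2/H<C_0\tau$, then $V\lesssim\sigma^2\tau$ and the first step proves the theorem. So assume that $L^2/H\ge C_0\tau$.

Then $\beta>0$ and $H\ge L\ge C_0\tau$. Since $\min\{H,1/(1-\beta)\}\le2\tau<H$, we get $1/a\le1/(1-\beta)\le2\tau$. Hence $aL\ge aL^2/H\ge160^2$. Choose $m=\lfloor aL/80\rfloor\ge1$. Then

$$L/160\le\Lambda\le L/80,\qquad m\Lambda=a\Lambda^2\ge H,\qquad p\le\sigma^2H/\Lambda\le\sigma^2m.$$

**Third step: The divergence constraint.** There is nothing to check if $\chi=\infty$. Otherwise, $a\le\min\{1,2\log(1/\beta)\}$ gives

$$a\log(1/\kappa)=a\big(2\log(1/\beta)+\log16\big)\le8\log(1/\beta).$$

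Using $L/2\le L-1$ and the definition of $L$, we obtain

$$5m\log(1/\kappa)\le\tfrac L2\log(1/\beta)\le\log(1+\chi/\sigma^2).$$

By Lemma A.1, $\chi_2(\nu\|\pi)\le2m\kappa^{-3m}\sigma^2\le(\kappa^{-5m}-1)\sigma^2\le\chi$. All the corridor instances thus belong to $\mathcal C(\beta,\chi,\sigma)$.

**Fourth step: The burn-in term.** Lemma A.6 provides a blind algorithm that is $(\epsilon,2\delta,N)$-PAC on the corridor for every $q$. If $p=1$, we can use the original algorithm instead. By Lemma A.2, we may take $\bar{\mathcal E}=5Np/\Lambda$, which is at least $N\sigma^2/L\ge\ell$. Lemma A.3 then gives

$$\epsilon^2\gtrsim\frac{u^2\Lambda\ell}{pN}=\frac{u\Lambda^2\ell}{HN}\gtrsim\min\Big\{\sigma^2,\frac LH\Big\}\frac{L^2\ell}{HN}.$$

Together with the first step, this proves the theorem. ∎

### A.2 Proofs of Section 5

#### A.2.1 Dyadic-Block Estimation Algorithms

Write $x_k=2^k/H$, $s_k^2=\mathrm{Var}(B_k)$ and $\eta_\infty=(1-\gamma)\sum_{t\ge T}\gamma^t\mu_tf$. Then $\pi_\gamma f=\eta_\infty+\sum_{k\le K}\mathbb EB_k$.

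Call the parameters *fast* if $L\le H/2$ and $\beta\le\gamma$, and *slow* otherwise. A block $k$ is *early* if the parameters are fast and $2^k<2L$. All other blocks are *late*.

**Lemma A.4 (Block Variances).** *If $T\ge L$, every instance in $\mathcal C(\beta,\chi,\sigma)$ satisfies:*

1. *$0\le B_k\le x_k$ and $s_k^2\le\min\{x_k^2,\sigma^2x_k\}$ for every $k$;*
2. *$2^ks_k^2\lesssim Vx_k^2e^{-x_k/2}$ for every late $k$;*
3. *$\mathbb E(B_\infty-\eta_\infty)^2\lesssim V/T$.*

*Proof.* Let $g=f-\pi_\gamma f$ and $b_k=(1-\gamma)\sum_{t\in I_k}\gamma^t$. Then $0\le B_k\le b_k\le\min\{x_k,2x_ke^{-x_k/2}\}$. By Cauchy–Schwarz,

$$s_k^2\le\mathbb E\Big((1-\gamma)\sum_{t\in I_k}\gamma^tg(X_t)\Big)^2\le b_k\,\pi_\gamma g^2\le b_k\sigma^2.\tag{8}$$

This proves part 1.

**Slow parameters.** If $\beta>\gamma$, then $\tau\ge H/2$. If $L>H/2$, the second term of $V$ is at least $\sigma^2H/8$. In both cases $V\ge\sigma^2H/8$, and part 2 follows from (8).

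For part 3, write

$$B_\infty-\eta_\infty=\frac{\gamma^T}T\sum_{t=T}^{2T-1}g(X_t)-(1-\gamma)\sum_{t\ge T}\gamma^t\mu_tg.$$

Since $\gamma^{2T}\le\gamma^t$ for $t<2T$, the first term has second moment at most $T^{-1}\sum_t\gamma^t\mu_tg^2\le\sigma^2H/T$. By Cauchy–Schwarz, the square of the second term is at most $\gamma^T\sigma^2\le\sigma^2H/T$.

**Fast parameters.** Now $\gamma^L\ge1-L/H\ge1/2$ and $1/(1-\beta)\le2\tau$. For $\beta>0$, the definition of $L$ gives $\chi\beta^L\le\sigma^2$. So (3) implies, for bounded $\phi$,

$$|\mu_t\phi-\pi\phi|\le\sigma\beta^{t/2}\|\phi\|_\pi\qquad(t\ge L).\tag{9}$$

For $\beta=0$ we read $P=\Pi$ as an identity of kernels, so that $\mu_t=\pi$ for $t\ge1$ and (9) holds as well. If $|\phi|\le1$, then $\|\phi^2\|_\pi\le\|\phi\|_\pi$, and therefore

$$\big|\mu_t\phi^2-\|\phi\|_\pi^2\big|\le\sigma\|\phi\|_\pi\qquad(t\ge L).\tag{10}$$

We first bound the stationary variance. Let $y=\|g\|_\pi$. By (10), $\sigma^2\ge\pi_\gamma g^2\ge\gamma^L(y^2-\sigma y)$. Thus $y^2-\sigma y\le2\sigma^2$, which forces $y\le2\sigma$. In particular, $\|f-\pi f\|_\pi\le2\sigma$.

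Let $\phi_j=P^j(f-\pi f)$. Then $|\phi_j|\le1$ and $\|\phi_j\|_\pi\le2\sigma\beta^j$. By (10), $\mu_t\phi_j^2\le6\sigma^2\beta^j$ for $t\ge L$. The Markov property now gives

$$\big|\mathrm{Cov}(f(X_t),f(X_{t+j}))\big|=\big|\mathrm{Cov}(\phi_0(X_t),\phi_j(X_t))\big|\le6\sigma^2\beta^{j/2}\qquad(t\ge L).$$

We have $\sum_{j\ge0}\beta^{j/2}\le2/(1-\beta)\le4\tau$. Hence any finitely supported coefficients $(v_t)_{t\ge L}$ satisfy

$$\mathrm{Var}\Big(\sum_tv_tf(X_t)\Big)\le48\sigma^2\tau\sum_tv_t^2.\tag{11}$$

A late block contains only times $t\ge2^{k-1}\ge L$. By (11), $2^ks_k^2\le24\sigma^2\tau x_k^2e^{-x_k}$, which proves part 2.

Inequality (11) also gives $\mathrm{Var}(B_\infty)\le48\sigma^2\tau/T$. Both $\mathbb EB_\infty$ and $\eta_\infty$ equal $\gamma^T$ times a weighted average of the numbers $\mu_tf$ with $t\ge T$. By (9), these numbers lie within $2\sigma^2\beta^{T/2}$ of $\pi f$. The squared bias is thus at most $16\sigma^4\beta^T\le16\sigma^2/(T(1-\beta))\le32\sigma^2\tau/T$. This proves part 3. ∎

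**Proof of Theorem 5.1.** For $C$ large enough, the assumptions give $n\ge32L$, hence $T\ge L$. In part 1, they also give $n\ge L/\sigma^2$.

Conditionally on the pilot, if there is one, the averages $\overline B_k$ are unbiased. They are also independent of each other and of $B_\infty$. The mean squared error of one run is therefore

$$\mathrm{MSE}=\mathbb E(B_\infty-\eta_\infty)^2+\sum_{k\le K}\mathbb E\Big[\frac{s_k^2}{n_k}\Big].$$

The first term is $\lesssim V/n$ by Lemma A.4. Since $r_k\ge1$, definition (5) gives $n_k\ge\max\{r_k,\,n\alpha_k/2^{k+2}\}$.

**First step: Late blocks.** We have $1/\omega_k\le x_k^{1/2}+x_k^{-1/2}$. This is immediate if $h=H$. If $h=n<H$, then $2^k\le h$, so $1/\omega_k=\sqrt{n/2^k}\le x_k^{-1/2}$.

The $x_k$ form a geometric sequence of ratio $2$. For fixed $b,b'>0$, the sum $\sum_kx_k^be^{-b'x_k}$ is thus bounded uniformly in $H$. By Lemma A.4,

$$\sum_{k\text{ late}}\frac{s_k^2}{n_k}\le\frac{128}n\sum_{k\text{ late}}\frac{2^ks_k^2}{\omega_k}\lesssim\frac Vn\sum_k\big(x_k^{5/2}+x_k^{3/2}\big)e^{-x_k/2}\lesssim\frac Vn.$$

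Summing separately over early and late blocks, the same lemma gives

$$S:=\sum_{k\le K}2^{k/2}s_k\lesssim\min\Big\{\frac{L^{3/2}}H,\frac{\sigma L}{\sqrt H}\Big\}+\sqrt V\sum_kx_ke^{-x_k/4}\lesssim\sqrt V.\tag{12}$$

**Second step: Early blocks, oblivious variants.** Every early block has $2^k<2L\le H$.

For DB-flat, $\alpha_k\ge1/(1+\log_2H)$. The early blocks therefore contribute at most $4(1+\log_2H)S^2/n\lesssim V\log(eH)/n$.

For DB-tuned, $\alpha_k\ge2^k/(4L)$, so $n_k\ge n/(16L)$. The early blocks contribute at most

$$\frac{16L}n\sum_{2^k<2L}\min\{x_k^2,\sigma^2x_k\}\lesssim\frac Ln\min\Big\{\frac{L^2}{H^2},\frac{\sigma^2L}H\Big\}\le\frac Vn.$$

**Third step: Early blocks, DB-learned.** Let $\widehat S=\sum_k2^{k/2}\widehat s_k$. Since $\mathbb E\widehat s_k^{\,2}=s_k^2$, Jensen's inequality gives $\mathbb E\widehat S\le S$.

Fix an early block with $s_k>0$. On the event $\widehat s_k\ge s_k/2$, the allocation gives $s_k^2/n_k\le8\cdot2^{k/2}s_k\widehat S/n$.

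The variable $\widehat s_k^{\,2}$ is an average of $r_k$ independent variables in $[0,x_k^2/2]$ with mean $s_k^2$. Its variance is thus at most $x_k^2s_k^2/(2r_k)$. Chebyshev's inequality gives

$$\mathbb P(\widehat s_k<s_k/2)\le\frac{x_k^2}{r_ks_k^2}.$$

On this last event we use $n_k\ge r_k$. Summing over the early blocks,

$$\sum_{k\text{ early}}\mathbb E\Big[\frac{s_k^2}{n_k}\Big]\le\frac{8S^2}n+\sum_{k\text{ early}}\frac{x_k^2}{r_k^2}.$$

The first term is $\lesssim V/n$ by (12). An early block has $2^k\le h$, so $r_k\ge n/(128\sqrt{2^kh})$. Hence

$$\sum_{k\text{ early}}\frac{x_k^2}{r_k^2}\lesssim\frac{L^3h}{H^2n^2}=\min\Big\{\frac LH,\frac Ln\Big\}\frac{L^2}{Hn}\le\frac Vn,$$

where the last step uses $L/n\le\sigma^2$.

**Fourth step: High probability.** We have shown that $\mathrm{MSE}\lesssim V/n$, with an extra factor $\log(eH)$ for DB-flat. By Markov's inequality, a run has error above $2\sqrt{\mathrm{MSE}}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the runs do so with probability at most $e^{-R/8}\le\delta$. Outside this event, the median has error at most $2\sqrt{\mathrm{MSE}}$. Since $n\asymp N/\ell$, the theorem follows. ∎

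#### A.2.2 Oblivious Estimation Algorithms

**Proof of Theorem 5.3.** We use the corridor with $\beta=1/2$, so that $a=2/3$, $\kappa=1/64$ and $\Lambda=3m/2$.

For $m\le H/2$, Lemma A.1 places this corridor in $\mathcal C(1/2,\chi_m,\sigma)$ with $\chi_m=2^{18m+1}$. If $\sigma^2\ge1/m$, then $1+\chi_m/\sigma^2\le2^{20m}$, so $L\le20m$. Since $\tau\le2$, this class has

$$V\lesssim\sigma^2+\min\{\sigma^2,m/H\}\,m^2/H.\tag{13}$$

**Part 1.** Let $\sigma=1$, so that $p=1$ and $u=\Lambda/H$. Let $\mathcal M$ be the set of powers of two in $[H^{2/3},H/2]$, and let $J=|\mathcal M|$. For large $H$, we have $c\log H\le J\le\log_2H\le H^{2/3}$.

The powers of two below the length of a trajectory sum to at most twice that length. Hence $\sum_{m\in\mathcal M}mM(m)\le2N$, and some $m\in\mathcal M$ has $M(m)\le2N/(mJ)$. Take $\chi=\chi_m$ for this $m$.

Since $64^{-m}\le m^{-2}\le1/(mJ)$, Lemma A.2 allows $\bar{\mathcal E}=6N/(mJ)$. This is at least $\ell$ by the assumption on $N$. Lemma A.3 gives

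$$\epsilon^2\gtrsim J\,\frac{m^3}{H^2}\,\frac\ell N.$$

Finally, $m^3/H^2\ge1$, so (13) gives $V\lesssim m^3/H^2$.

**Part 2.** Let $\sigma^2=H^{-1/2}$, $m=\lceil\sqrt H\rceil$ and $\chi=\chi_m$. Then $u=\sigma^2$, and (13) gives $V\lesssim\sigma^2$.

Geometric resets produce at most $1+N/H\le2N/H$ trajectories in expectation, and $64^{-m}\le1/H$. Lemma A.2 therefore allows $\bar{\mathcal E}=6N/H\ge\ell$. Lemma A.3 gives

$$\epsilon^2\gtrsim\frac{\sigma^4H\ell}N=\sqrt H\,\frac{\sigma^2\ell}N\gtrsim\sqrt H\,\frac{V\ell}N.\qquad∎$$

### A.3 Technical Lemmas

**Lemma A.5 (Two-Point Bound).** *Suppose that an algorithm is $(\epsilon,2\delta,N)$-PAC on two instances whose discounted means differ by $2\zeta$. If the KL divergence between the two laws of its seed and history is at most $\ell/2$, then $\epsilon\ge\zeta$.*

*Proof.* The inequality of Bretagnolle and Huber (1979) states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $A$ and all probability measures $\mathbb P,\mathbb P'$. If $\epsilon<\zeta$, no output is accurate for both instances. Taking $A$ to be the failure event for the first instance gives $4\delta\ge\frac12\sqrt\delta$. This is false for $\delta\le1/100$. ∎

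The last lemma hides states behind random labels. This device is familiar from lower bounds for RL with rich observations (e.g., Sekhari et al., 2021).

**Lemma A.6 (Masking).** *Suppose that an algorithm is $(\epsilon,\delta,N)$-PAC on the finite reversible instances of $\mathcal C(\beta,\chi,\sigma)$, and that this class contains the corridor for every $q$. Then some blind algorithm is $(\epsilon,2\delta,N)$-PAC on the corridor for every $q$.*

*Proof.* Let $\mathcal O$ be the set of states outside $Z$, and let $Q\ge N^2/\delta$ be an integer. Let $\psi$ be a bijection from $\mathcal O\times\{1,\dots,Q\}$ onto a fixed set $\mathcal L$ of labels.

Define a chain on $\mathcal L\sqcup Z$ by running the corridor as follows. States in $Z$ are displayed unchanged. At every time spent in a state $x\in\mathcal O$, draw a fresh uniform tag $j\in\{1,\dots,Q\}$ and display $\psi(x,j)$. The displayed process is Markov because $\psi$ is injective. Denote its kernel, initial law and invariant law by $P'$, $\nu'$ and $\pi'$.

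Let $\Gamma:L_2(\pi)\to L_2(\pi')$ be the isometry given by composition with the map that recovers the corridor state. Then

$$P'=\Gamma P_q\Gamma^*,\qquad\Pi'=\Gamma\Pi\Gamma^*,\qquad d\nu'/d\pi'=\Gamma(d\nu/d\pi).$$

So reversibility, the spectral gap and the divergence are preserved. The function $f'=\Gamma f$ has the same discounted mean and variance as $f$. It depends on neither $\psi$ nor $q$, because $f$ vanishes on $\mathcal O$. The given algorithm therefore fails with probability at most $\delta$ for every $\psi$, and hence also for a uniformly random $\psi$.

Reveal the random $\psi$ only as it is evaluated. Until a tag repeats, each displayed label is uniform among the labels not yet used, whatever the underlying state is. A blind algorithm can generate labels in this way and feed them to the given algorithm. The two experiments can be coupled to agree unless a tag repeats, which has probability at most $N^2/Q\le\delta$. ∎
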